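# What teams can supply

Claude

*Autonomous unpublished manuscript*

## Abstract

In the matching model of Carlier and Ekeland, a good is produced by a team with one worker from each of $N$ trades. We ask which supply functions such an industry can have. Take $k\ge3$ qualities, and measure the distance between two of them by the change in their price gap that shifts production from one to the other. We prove that, wherever aggregate cost is $C^2$, this distance embeds isometrically in $\ell_1$. Conversely, a smooth cost function whose distance, at some interior product line, lies in the interior of the cone of $\ell_1$ metrics is the cost of an industry near that product line. For $k\ge4$, $\binom k2-1$ trades are enough, and $\binom{k-2}2$ may be needed. The converse fails globally. When only some qualities are observed, two trades still obey a restriction, whereas three trades locally generate every smooth supply with a symmetric positive definite Jacobian and positive shares summing to less than one. We also characterize the quadratic costs that teams can approximate on a compact quality space.

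# 1 Introduction

Consider an industry in which every unit of output takes one worker from each of $N$ trades, say an architect, a mason and a plumber. Carlier and Ekeland [4] showed that wages and prices can always clear such a market. For $N=1$ one recovers the two-sided hedonic model of [6], [9]. Suppose now that the workforce stays fixed while tastes vary, and that an observer sees only what is sold and at what price. Can she tell that the goods are made by teams? Can she count the trades? Does the model forbid anything that profit maximization allows?

For $N=1$ and finitely many qualities, the answer is classical. Supply follows a random utility model, and the Williams–Daly–Zachary theorem characterizes it by alternating signs of mixed derivatives of all orders (see McFadden [16], and Koning and Ridder [14] for local versions). In particular, qualities are substitutes. Arbitrary convex costs are known to give a larger class (Hofbauer and Sandholm [13], Feng, Li and Wang [10]). Fosgerau, Monardo and de Palma [11] obtain complementarities from a particular family, namely sums of entropies over several partitions of the goods. The cost of a team industry is a sum of arbitrary optimal transport costs, and we know of no earlier description of this class.

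The aim of this paper is to describe it locally. The Hessian of aggregate cost defines a distance between qualities. For one trade, this is the effective resistance of an electrical network, or a limit of such. For an industry it is a sum of $N$ such distances, so it lies in the cut cone, that is, the cone of $\ell_1$ semimetrics. Our main result is that, in the interior of this cone, *there is no other local restriction on smooth costs, at any order*. The higher-order sign conditions of the two-sided model all disappear.

This is a result of Sonnenschein–Mantel–Debreu type, local as in Chiappori and Ekeland [5], except that a restriction survives aggregation. The same distance bounds the number of trades from below, much as the Slutsky matrix does for the number of decision makers in Browning and Chiappori [3].

We proceed as follows. Section 2 sets up the model, and section 3 derives the necessary condition. Section 4 contains the converse, and shows that it cannot be made global. The number of trades is studied in section 5. In section 6 only part of the market is observed, and the dividing line falls between two and three trades. Section 7 deals with compact quality spaces. Three proofs are deferred to the appendix.

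# 2 The model

Until section 7, the quality space is $Z=\{1,\dots,k\}$ with $k\ge3$. A *product line* is a point of the simplex $\Delta$ of probabilities on $Z$. We write $y(A)=\sum_{a\in A}y_a$ and $V=\{y\in\mathbb R^Z: y(Z)=0\}$. Derivatives of functions on $\Delta$ are taken along $V$, and "smooth" means $C^\infty$.

## 2.1 Trades

A *trade* consists of a compact metric space of types $X$, a probability $\mu$ on $X$, and a continuous cost $c:X\times Z\to\mathbb R$. Its *surplus* at wages $w\in\mathbb R^Z$ and its *cost* for the product line $\nu$ are
$$F(w)=\int_X\max_{z}\{w_z-c(x,z)\}\,d\mu(x),\qquad W(\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma,$$
where $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$.

By Kantorovich duality, $F$ and $W$ (extended by $+\infty$ off $\Delta$) are convex conjugates; see [4], Corollary 1. The set $\partial F(w)$ consists of the product lines that can result when every worker picks a best quality.

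**Definition 1** *A trade is regular if $X$ is a cube in $\mathbb R^Z$, $c(x,z)=x_z$, and $\mu$ has a smooth density with compact support.*

Regular trades satisfy the generalized Spence–Mirrlees condition, since $\nabla_xc(x,z)=e_z$. With such trades, the equilibrium product line is unique and the producers' choices are pure ([4], section 7).

## 2.2 Aggregate supply

An *industry* is a list of $N$ trades. Its cost and its profit are
$$C=\sum_{j=1}^NW_j,\qquad H(p)=\min\Big\{\sum_{j=1}^NF_j(w_j):\ \sum_{j=1}^Nw_j=p\Big\}.$$
The minimum is attained, and $H=C^*$ ([4], section 5.1).

A *matching equilibrium* consists of prices $p$, wages $w_j$ with $\sum_jw_j=p$, and a product line $\nu$ which results from the optimal choices of the consumers and from those of each trade.

**Proposition 1** *A pair $(p,\nu)$ occurs in a matching equilibrium, for some population of consumers, if and only if $\nu\in\partial H(p)$.*

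**Proof.** The conditions on producers read $\nu\in\partial F_j(w_j)$ for all $j$, with $\sum_jw_j=p$. Since the inf-convolution is exact, such wages exist if and only if $\nu\in\partial H(p)$. For the consumers, take types $x\in Z$ with law $\nu$ and utility $p_z+\mathbf 1_{\{x=z\}}$. $\square$

What the observer can learn is therefore the function $C$, up to a constant.

## 2.3 The switching distance

For a symmetric operator $G$ on $V$, set
$$d[G](a,b)=\langle G(e_a-e_b),e_a-e_b\rangle .$$
The map $G\mapsto d[G]$ is a linear bijection onto $\mathbb R^{\binom k2}$, and its inverse is given by
$$\langle Gy,y\rangle=-\frac12\sum_{a,b}d(a,b)\,y_ay_b.\tag{1}$$

**Definition 2** *The switching distance of a function $\Gamma$ at an interior product line $\nu$ is $d_\Gamma(\nu)=d[D^2\Gamma(\nu)]$.*

Thus, to move a small mass $h$ of production from $b$ to $a$, all other quantities being unchanged, the gap $p_a-p_b$ must rise by $h\,d_C(\nu)(a,b)+o(h)$. Convexity does not make this a distance. For the convex function $\frac12(\sum_zz\nu_z)^2$ it equals $|a-b|^2$.

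## 2.4 An example

Let $x$ be uniform on $[-\frac12,\frac12]$ and let $c(x,z)=-xf(z)$. The optimal coupling is monotone. If $q$ is the quantile function of $f$ under $\nu$, then
$$W(\nu)=-\int_0^1\Big(t-\frac12\Big)q(t)\,dt=-\frac14\iint|f(z)-f(z')|\,d\nu(z)\,d\nu(z').$$
Hence $N$ trades of this kind have the cost
$$C_d(\nu):=-\frac14\iint d(z,z')\,d\nu(z)\,d\nu(z'),\quad\text{where } d(z,z')=\sum_{j=1}^N|f_j(z)-f_j(z')|.\tag{2}$$
By (1), the switching distance of $C_d$ is $d$ at every point.

# 3 A necessary condition

## 3.1 Cuts and resistances

For $\emptyset\ne A\subsetneq Z$, the *cut* $\delta_A(a,b)=|\mathbf 1_A(a)-\mathbf 1_A(b)|$ corresponds through (1) to the quadratic form $y(A)^2$. The cuts generate a polyhedral cone $\mathrm{CUT}$, whose elements are exactly the semimetrics that embed isometrically in $\ell_1$ [8].

A connected network on $Z$ with conductances $\kappa_{ab}\ge0$ has a Laplacian $L$, defined by $\langle Lw,w\rangle=\sum_{a<b}\kappa_{ab}(w_a-w_b)^2$. It is invertible on $V$, and $r=d[L^{-1}]$ is its *resistance metric*. We use two classical facts (see [15]). First, $r$ does not decrease when a conductance is lowered (Rayleigh). Second, Kirchhoff's formula holds:
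$$r=\frac1\tau\sum_{\mathcal F}\kappa(\mathcal F)\,\delta_{\mathcal F}.\tag{3}$$
Here $\mathcal F$ ranges over spanning forests with two components, $\delta_{\mathcal F}$ is the cut between the components, $\kappa(\mathcal F)$ is the product of the conductances in $\mathcal F$, and $\tau$ is the sum of such products over spanning trees.

Let $\mathcal R^\circ$ be the set of resistance metrics of networks in which all conductances are positive. It is an open cone, because inversion is a homeomorphism of the positive definite operators on $V$. Its closure $\mathcal R$ contains the resistance metrics of all connected networks.

We denote by $\mathcal R_N^\circ$ and $\mathcal R_N$ the sets of sums of $N$ elements of $\mathcal R^\circ$ and of $\mathcal R$. Since all entries are nonnegative, $\mathcal R_N$ is closed, and it is the closure of $\mathcal R_N^\circ$. By (3), $\mathcal R_N\subset\mathrm{CUT}$.

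**Lemma 1** *If $t>0$ and $\lambda\ge0$, then $t\,d[I]+\lambda\delta_A\in\mathcal R^\circ$. In particular $\lambda\delta_A\in\mathcal R$.*

**Proof.** We may take $t=1$. Put $\alpha=|A|/k$ and $g=\mathbf 1_A-\alpha\mathbf 1$. The inverse of $I+\lambda gg^T$ on $V$ is $L=I-\theta gg^T$, with $0\le\theta<|g|^{-2}$. Now $|g|^2=k\alpha(1-\alpha)$ and $g_ag_b\ge-\alpha(1-\alpha)$. So $L_{ab}=-1/k-\theta g_ag_b<0$ for $a\ne b$. $\square$

## 3.2 The switching distance of an industry

No regularity of the trades is assumed in the next result.

**Theorem 1** *Let $C$ be the cost of an industry with $N$ trades. Then*
$$d_C(\nu)\in\mathcal R_N\subset\mathrm{CUT}$$
*for almost every $\nu$, and for every interior $\nu$ near which $C$ is $C^2$.*

**Proof.** By Alexandrov's theorem, at almost every $\nu$ each $W_j$ has a second-order Taylor expansion. Fix such a $\nu$ and one trade, and write
$$W(\nu+y)=W(\nu)+g\cdot y+\tfrac12\langle Gy,y\rangle+o(|y|^2),\qquad y\in V.$$
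We show that $d[G]\in\mathcal R$.

The function $F$ is submodular, being an integral of maxima of coordinates. For $\varepsilon>0$, the conjugate of $W+\frac\varepsilon2|\cdot|^2$ is
$$F_\varepsilon(w)=\min_v\Big\{F(v)+\frac1{2\varepsilon}|w-v|^2\Big\}.$$
The expression in braces is submodular in $(v,w)$, so $F_\varepsilon$ is submodular.

Put $\bar w=g+\varepsilon\nu$. By strong convexity, the product line that attains the supremum defining the conjugate at $\bar w+u$ is $\nu+O(|u|)$. Therefore
$$F_\varepsilon(\bar w+u)=F_\varepsilon(\bar w)+\nu\cdot u+\tfrac12\langle Lu,u\rangle+o(|u|^2),$$
where $L=(G+\varepsilon I)^{-1}$ on $V$ and $L\mathbf 1=0$. Submodularity at the four points $u=0,\ te_a,\ te_b,\ te_a+te_b$ gives $L_{ab}\le0$ for $a\neq b$. Thus $L$ is the Laplacian of a connected network, and $d[G+\varepsilon I]\in\mathcal R$. Now let $\varepsilon\to0$.

Summing over the trades gives the first assertion. The second follows because $\mathcal R_N$ is closed. $\square$

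The link between submodular quadratic forms and their conjugates is familiar in discrete convex analysis [18].

Theorem 1 says that $d_C$ obeys the triangle inequality. More generally, $\sum_{a<b}\beta_a\beta_b\,d_C(a,b)\le0$ for every integer vector $\beta$ with $\beta(Z)=1$, since on $\delta_A$ this sum is $\beta(A)(1-\beta(A))$. Deciding membership in $\mathrm{CUT}$ is NP-complete [1].

Every element of $\mathcal R_N^\circ$ does occur with $N$ trades, at any interior $\bar\nu$. It suffices to see this for one network. For each pair $\{a,b\}$, take a group of workers of small mass $2\varepsilon\kappa_{ab}$ who can afford only $a$ or $b$, with a cost difference uniform on $[-\varepsilon,\varepsilon]$. Let each remaining worker afford only one quality, in proportions that make supply at zero wages equal to $\bar\nu$. Near $0$, we then have $F(w)=F(0)+\bar\nu\cdot w+\frac12\langle Lw,w\rangle$.

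# 4 Local characterization of supply

Prescribing the Hessian at a point is thus easy. We now prescribe the whole function near that point.

## 4.1 Two lemmas

For $B\subset Z$, write $\partial_B=\prod_{b\in B}\partial/\partial w_b$. The first lemma is a local form of the Williams–Daly–Zachary theorem. Both lemmas are proved in the appendix.

**Lemma 2** *Let $\Phi$ be smooth near $\bar w\in\mathbb R^Z$, with $\Phi(w+t\mathbf 1)=\Phi(w)+t$. Assume that*
$$(-1)^{|B|-1}\partial_B\Phi(\bar w)>0\quad\text{for every nonempty }B\subset Z.\tag{4}$$
*Then $\Phi$ coincides near $\bar w$ with the surplus of a regular trade.*

**Lemma 3** *For a dense set of $(k-1)$-tuples $(G_i)$ of symmetric operators on $V$, no nonzero cubic form on $V$ vanishes at all the vectors $G_i(e_a-e_b)$.*

## 4.2 Dividing a cost among the trades

**Theorem 2** *Let $N\ge k$. Let $\Gamma$ be smooth near an interior product line $\bar\nu$, with $d_\Gamma(\bar\nu)\in\mathcal R_N^\circ$. Then there are $N$ regular trades whose costs $W_j$ are smooth near $\bar\nu$ and satisfy $\sum_jW_j=\Gamma$ near $\bar\nu$.*

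**Proof.** *Step 1: a first splitting.* Write $D^2\Gamma(\bar\nu)=\sum_jG_j$, where each $L_j=G_j^{-1}$ is a Laplacian with positive conductances. Since $\mathcal R^\circ$ is open, we may perturb $G_2,\dots,G_k$ and compensate in $G_1$. So we may assume that the conclusion of Lemma 3 holds for $G_2,\dots,G_k$.

With $y=\nu-\bar\nu$, set $\Gamma_j=\frac12\langle G_jy,y\rangle$ for $j\ge2$, and $\Gamma_1=\Gamma-\sum_{j\ge2}\Gamma_j$. Let
$$\Phi_j(w)=\max_{\nu\text{ near }\bar\nu}\{w\cdot\nu-\Gamma_j(\nu)\}$$
be the local Legendre transform, defined near $\bar w_j=\nabla\Gamma_j(\bar\nu)$. It is smooth and satisfies $\Phi_j(w+t\mathbf 1)=\Phi_j(w)+t$. At $\bar w_j$, its gradient is $\bar\nu$ and its Hessian is $L_j$. So (4) holds for $|B|\le2$. We shall obtain it for larger $B$ by moving higher-order terms between the trades.

*Step 2: a transfer that improves every trade.* Fix $m$ with $3\le m\le k$. We claim that there are symmetric $m$-linear forms $T_1,\dots,T_N$ on $V$ with
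$$\sum_jT_j=0,\qquad T_j\big[(L_je_b)_{b\in B}\big]>0\quad\text{for all }j\text{ and all }|B|=m.\tag{5}$$

Suppose not. By Gordan's alternative, there are numbers $\alpha_{j,B}\ge0$, not all zero, such that $\sum_{j,B}\alpha_{j,B}T_j[(L_je_b)_{b\in B}]=0$ whenever $\sum_jT_j=0$. The linear functional $T\mapsto\sum_B\alpha_{j,B}T[(L_je_b)_{b\in B}]$ is then independent of $j$. Evaluating it at $T=u^{\otimes m}$, we find that the polynomial
$$P(u)=\sum_{|B|=m}\alpha_{j,B}\prod_{b\in B}(L_ju)_b,\qquad u\in V,$$
is independent of $j$.

When $u$ moves in the direction $v=G_j(e_a-e_b)$, only two coordinates of $L_ju$ change. Each product is therefore of degree at most two along $v$, and $D^3P(u)[v,v,v]=0$ for all $u$. This holds for all $j,a,b$, so Lemma 3 gives $D^3P\equiv0$. As $P$ is homogeneous of degree $m\ge3$, it vanishes.

Given $j$ and $B$, choose $u$ so that the support of $L_ju\in V$ is exactly $B$. Only one term of $P(u)$ is left, and we get $\alpha_{j,B}=0$. This contradiction proves (5).

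*Step 3: induction on the order.* Suppose that (4) holds for every $\Phi_j$ and every $|B|<m$. For $s>0$, add to $\Gamma_j$ the term
$$s\,\frac{(-1)^m}{m!}\,T_j[y,\dots,y].$$
This changes neither $\sum_j\Gamma_j$, nor $\bar w_j$, nor $G_j$.

Both before and after the change, the maximizer defining $\Phi_j(\bar w_j+u)$ is $\bar\nu+L_ju+O(|u|^2)$. The change in the maximum lies between the changes in the objective at these two maximizers. It is therefore
$$s\,\frac{(-1)^{m-1}}{m!}\,T_j[L_ju,\dots,L_ju]+O(|u|^{m+1}).$$
So the derivatives of $\Phi_j$ at $\bar w_j$ of order less than $m$ are unchanged. For $|B|=m$, the left-hand side of (4) increases by $sT_j[(L_je_b)_{b\in B}]$. By (5), a large $s$ gives (4) at order $m$ for all the trades at once.

*Step 4: conclusion.* After the step $m=k$, Lemma 2 gives regular trades with $F_j=\Phi_j$ near $\bar w_j$. For $\nu$ near $\bar\nu$, the wage $w=\nabla\Gamma_j(\nu)$ is near $\bar w_j$ and satisfies $\nabla F_j(w)=\nu$. Hence $W_j(\nu)=w\cdot\nu-F_j(w)=\Gamma_j(\nu)$. $\square$

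It remains to identify $\mathcal R_N^\circ$ for large $N$. The count below follows Fichet's bound on the dimension of $\ell_1$ embeddings (see [8], chapter 11).

**Proposition 2** *If $N\ge\binom k2-1$, then $\mathcal R_N^\circ$ is the interior of $\mathrm{CUT}$.*

**Proof.** The set $\mathcal R_N^\circ$ is open and contained in $\mathrm{CUT}$. Conversely, let $d$ be interior, and let $t>0$ be maximal with $d-t\,d[I]\in\mathrm{CUT}$. This point lies in a proper face, so Carathéodory's theorem gives $\lambda_j\ge0$ and cuts with
$$d=\big(t\,d[I]+\lambda_1\delta_{A_1}\big)+\sum_{j=2}^N\lambda_j\delta_{A_j}.$$
By Lemma 1, the first term lies in $\mathcal R^\circ$ and the others lie in its closure. Replace the latter by nearby elements of $\mathcal R^\circ$, and absorb the error in the first term. $\square$

Theorems 1 and 2 now give our main result.

**Theorem 3** *Let $\Gamma$ be smooth near an interior product line $\bar\nu$.*

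1. *If $\Gamma$ coincides near $\bar\nu$ with the cost of an industry, then $d_\Gamma(\bar\nu)\in\mathrm{CUT}$.*
2. *If $d_\Gamma(\bar\nu)$ is interior to $\mathrm{CUT}$, then $\Gamma$ coincides near $\bar\nu$ with the cost of an industry of regular trades. One can take $\binom k2-1$ trades if $k\ge4$, and three if $k=3$.*

On the boundary of $\mathrm{CUT}$, every distance is attained by (2), but we do not claim that every germ is.

## 4.3 The converse is not global

**Proposition 3** *For every $k\ge3$, there is a smooth function on $\Delta$ whose switching distance is everywhere interior to $\mathrm{CUT}$, and which is not the cost of any industry.*

The proof is in the appendix. By Theorem 3, such a function passes every local test at interior points.

# 5 On the number of trades

The next result shows that each additional trade, up to $\binom{k-2}2$, can leave a trace in aggregate supply. The configuration is of the kind Ball [2] used to bound the dimension of $\ell_1$ embeddings. Here we have to exclude all networks, not only paths.

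**Theorem 4** *Let $1\le N<\binom{k-2}2$. There is an industry with $N+1$ trades whose cost does not coincide, on any nonempty open subset of $\Delta$, with that of an industry with at most $N$ trades. Moreover, $N$ trades are not enough in part 2 of Theorem 3.*

**Proof.** Write $Z=\{s,t\}\cup B$ with $|B|=k-2$, and set
$$y=\mathbf 1_B-2e_t-(k-4)e_s\in V.$$
The elements $d[G]\in\mathrm{CUT}$ with $\langle Gy,y\rangle=0$ form a face $\mathcal K$, generated by the cuts with $y(A)=0$. Naming each cut by its side that avoids $s$, these are the $\binom{k-2}2$ cuts $\delta_{\{t,a,b\}}$ with $a\ne b$ in $B$.

They are linearly independent: the coefficient of $\delta_{\{t,a,b\}}$ in a combination $d$ is $\frac12(d(s,a)+d(s,b)-d(a,b))$. Any two of them *cross*, meaning that each side of one meets each side of the other.

We claim that every $r\in\mathcal R\cap\mathcal K$ is a multiple of one cut. First take any $r\in\mathcal R^\circ$, and a spanning tree $T$ that maximizes $\kappa(T)$. By Cayley's formula, $\kappa(T)/\tau\ge k^{2-k}$. The resistance metric of $T$ alone is $\rho=\sum_{e\in T}l_e\delta_{T\setminus e}$, with $l_e=1/\kappa_e$. Rayleigh's principle, and the terms $\mathcal F=T\setminus e$ in (3), give
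$$r\le\rho,\qquad r-k^{2-k}\rho\in\mathrm{CUT}.\tag{6}$$
There are finitely many trees, and (6) bounds the $l_e$ in terms of $r$. Passing to the limit, every $r\in\mathcal R$ satisfies (6) for some tree and some $l_e\ge0$.

If also $r\in\mathcal K$, then every cut $\delta_{T\setminus e}$ with $l_e>0$ lies in $\mathcal K$. Two cuts of a tree never cross, so at most one $l_e$ is positive. Thus $r\le l\delta_A$ for some $A$. The triangle inequality then makes $r$ a multiple of $\delta_A$, as claimed.

Let $d$ be the sum of $N+1$ distinct cuts of $\mathcal K$. If $d$ were a sum of $N$ elements of $\mathcal R$, they would all lie in the face $\mathcal K$, contradicting linear independence. So $d\notin\mathcal R_N$. By (2), $C_d$ is the cost of $N+1$ trades, and Theorem 1 gives the first assertion.

For small $\varepsilon>0$, the metric $d'=d+\varepsilon\,d[I]$ is interior to $\mathrm{CUT}$ and still outside the closed set $\mathcal R_N$. Taking $\Gamma=C_{d'}$ gives the second assertion. $\square$

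The number of trades in Theorem 3 is therefore optimal up to a factor $1+O(1/k)$.

# 6 Observing part of the market

The switching distance involves all the qualities. Suppose now that the observer varies the prices of some of them and records their quantities, while the other prices stay fixed. With one trade, $H=F_1$ is submodular, so she sees only substitutes.

## 6.1 Two trades

Two trades can create complements. Let the four qualities be $00,01,10,11$, the digits recording the standards of the masonry and of the plumbing. Let $A_j$ be the set where digit $j$ is $0$. By Lemma 1 and the end of section 3, there are two trades whose costs have Hessians $\varepsilon|y|^2+y(A_j)^2$, $j=1,2$. Inverting the sum gives
$$\frac{\partial\nu_{11}}{\partial p_{00}}=\frac14\Big(\frac1{2\varepsilon}-\frac2{1+2\varepsilon}\Big),$$
which is positive for $\varepsilon<\frac12$. A higher price for plain houses draws the plain builders together, and leaves the others to build luxury houses.

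With two trades, however, a cross effect can never exceed the direct effect. For finite type spaces, this is a case of the ripple theorem of Granot and Veinott [12] for network flows. The proof below works for all data, and uses a form of translation submodularity [17].

**Proposition 4** *Let $N=2$, $a\ne b$ and $v=e_a\pm e_b$. For all $p$ and all $s,t\ge0$,*
$$H(p+se_a)+H(p+tv)\le H(p)+H(p+se_a+tv).$$
*In particular, if the supplies of $a$ and $b$ are uniquely determined at $p$ and at $p+se_a$, and $\nu,\nu'$ are supplied at these prices, then $|\nu'_b-\nu_b|\le\nu'_a-\nu_a$.*

**Proof.** Let $\phi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz, acting on vectors coordinatewise. For any two indices,
$$\phi(u_z)+u_{z'}-\phi(u_{z'})\le\max(u_z,u_{z'}).$$
Applying this to the two maximizers chosen by each worker, and integrating, we get for any trade
$$F(w+\phi(u))+F(w+u-\phi(u))\le F(w)+F(w+u).\tag{7}$$

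Take optimal splittings $p=w_1+w_2$ and $p+se_a+tv=w_1'+w_2'$. Put $\alpha=w_1'-w_1$ and $\beta=w_2-w_2'$. The interval $[\beta_a,\alpha_a]$ has length $s+t$, the interval between $\beta_b$ and $\alpha_b$ has length $t$, and $\alpha_z=\beta_z$ for all other $z$.

Choose a Borel set of measure $s$ in the first interval, disjoint from the second, and let $\phi$ be a primitive of its indicator. Then $\phi(\alpha)-\phi(\beta)=se_a$.

Apply (7) to $F_1$ with $w_1$, $\alpha$ and $\phi$, and to $F_2$ with $w_2$, $-\beta$ and $\xi\mapsto-\phi(-\xi)$. The arguments on the left form splittings of $p+se_a$ and of $p+tv$, so adding gives the inequality. Dividing it by $t\to0$ gives the last assertion. $\square$

## 6.2 Three trades

With a third trade and enough unobserved qualities, only profit maximization remains visible. We combine Theorem 3 with a copying device in the spirit of De Loera and Onn's universality theorem for three-way transportation polytopes [7].

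**Theorem 5** *Let $\Psi$ be smooth near $\bar p\in\mathbb R^m$, with $D^2\Psi(\bar p)$ positive definite. Assume that $\bar q=\nabla\Psi(\bar p)$ has positive entries whose sum is less than one. Then there are a finite quality space $Z\supset\{1,\dots,m\}$ and an industry with three trades such that*
$$H(p,0)=\Psi(p)\quad\text{for all }p\text{ near }\bar p,$$
*where $0$ is the price of the remaining qualities. The supply of the first $m$ qualities is thus $\nabla\Psi(p)$.*

**Proof.** We may assume $m\ge3$. Otherwise, add terms $\theta p_i+p_i^2/2$ in new variables, with $\theta>0$ small, and set these variables to zero at the end.

*Step 1: an auxiliary industry.* Let $\Gamma$ be the local Legendre transform of $\Psi$. Take an auxiliary space $Z'$ of $m+1$ qualities, with zero-sum space $V'$ and uniform probability $\bar\eta$. Choose a rational matrix $T$, mapping $V'$ bijectively onto $\mathbb R^m$, such that $D^2\Gamma(\bar q)[Tv,Tv]$ is close to $|v|^2$ on $V'$. By Lemma 1, the distance associated with this form is then interior to the cut cone.

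Put $M=\binom{m+1}2-1$, and fix $\varepsilon>0$ with $M\varepsilon<1-\sum_a\bar q_a$. Apply Theorem 2 and Proposition 2 to $\eta\mapsto\varepsilon^{-1}\Gamma(\bar q+\varepsilon T(\eta-\bar\eta))$. We get $M$ trades on $Z'$, with costs $W_i'$ smooth near $\bar\eta$, such that
$$\Gamma(\bar q+Tv)=\sum_{i=1}^M\varepsilon\,W_i'(\bar\eta+v/\varepsilon)\quad\text{for small }v\in V'.\tag{8}$$

*Step 2: three partitions.* The space $Z$ consists of:

- the set $O=\{1,\dots,m\}$ of observed qualities;
- disjoint copies $Z_1,\dots,Z_M$ of $Z'$;
- for each quality $z=z^0$ listed so far, a long chain of *links* $z^1,\dots,z^\Lambda$;
- one more quality $o$.

Make $\{z^{l-1},z^l\}$ a cell of $\mathcal P_2$ for odd $l$, and a cell of $\mathcal P_3$ for even $l$. If a vector $y$ sums to zero on these cells, then $y_{z^l}=(-1)^ly_z$.

After clearing denominators, each scalar equation in the systems $Ty_{Z_i}=y_O$ can therefore be written $y(A)=0$, for a set $A$ of links. If $\Lambda$ is large, these sets can be chosen disjoint. Make them cells of $\mathcal P_1$, together with $Z_1,\dots,Z_M$. Complete each $\mathcal P_j$ to a partition of $Z$ with one last cell, which contains $o$.

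Let $E$ be the space of vectors that sum to zero on every cell of the three partitions. By construction, $E=\{y(v):v\in V'\}$, where $y(v)$ equals $v$ on each $Z_i$ and $Tv$ on $O$, and its other coordinates are determined linearly by these.

*Step 3: the trades.* Let $\bar\nu$ be a positive probability on $Z$, equal to $\bar q$ on $O$ and to $\varepsilon\bar\eta$ on each $Z_i$. For each cell $A$ of $\mathcal P_j$, trade $j$ has a group of workers of mass $\bar\nu(A)$, whose cost outside $A$ is a large constant $K$. Inside $A$ their cost is zero, with one exception: the group of trade 1 attached to $Z_i$ has the types and costs of the $i$-th auxiliary trade.

*Step 4: equilibrium.* For $p$ near $\bar p$, define $v\in V'$ by $\bar q+Tv=\nabla\Psi(p)$, and set $\nu=\bar\nu+y(v)\in\Delta$. Let $g\in\mathbb R^Z$ equal $\nabla W_i'(\bar\eta+v/\varepsilon)$ on each $Z_i$, and zero elsewhere. Differentiating (8) shows that $(p,0)-g$ is orthogonal to $E$. Hence
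$$(p,0)=(g+h_1)+h_2+h_3,$$
where $h_j$ is constant on the cells of $\mathcal P_j$ and stays bounded for $p$ near $\bar p$.

Take these three terms as wages. If $K$ is large, every worker prefers her own cell. A group with zero costs is indifferent within its cell $A$, and has mass $\bar\nu(A)=\nu(A)$. The group attached to $Z_i$ supplies $\varepsilon\bar\eta+v$, which is the restriction of $\nu$ to $Z_i$. So all three trades can supply $\nu$, and $\nu\in\partial H(p,0)$.

Thus $\nabla\Psi(p)$ is a subgradient of $H(\cdot,0)$ at every $p$ near $\bar p$, and $H(\cdot,0)-\Psi$ is locally constant. Adding a constant to the costs of one trade completes the proof. $\square$

Proposition 4 shows that three cannot be replaced by two, since a positive definite matrix may have $|\Psi_{ab}|>\Psi_{aa}$. The trades just constructed are not regular. Smoothing the laws of their cost vectors makes them regular, and changes $H$ by an arbitrarily small amount in the uniform norm.

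# 7 Extension to a compact quality space

Let $Z$ now be a compact metric space with at least three points. Trades and their costs are defined as before, and (2) remains valid for continuous $f_j$. For quadratic costs the answer is global.

**Theorem 6** *Let $d$ be continuous and symmetric on $Z\times Z$, and zero on the diagonal. Then $C_d$ is a uniform limit of costs of industries if and only if the restriction of $d$ to every finite set is an $\ell_1$ semimetric.*

By the theorem of Bretagnolle, Dacunha-Castelle and Krivine (see [8]), the condition means that $(Z,d)$ embeds isometrically in an $L^1$ space.

**Proof.** For necessity, restrict to product lines carried by a given set of $k\ge3$ points. In the surplus of a trade, replace $\max_zy_z$ by $\varepsilon\log\sum_ze^{y_z/\varepsilon}$. This changes $F$, and hence $W$, by at most $\varepsilon\log k$.

The new surplus is smooth, and its Hessian is a Laplacian with positive conductances. Its gradient maps $V$ diffeomorphically onto the interior of the simplex. So the new cost is smooth there, with switching distance in $\mathcal R^\circ$.

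It follows that $C_d$ is a uniform limit of functions which are smooth in the interior and have switching distances in $\mathrm{CUT}$. Integrate their Hessians against a smooth probability density with compact support in the interior, and pass to the limit. This gives $d\in\mathrm{CUT}$.

For sufficiency, take a finite $\varepsilon$-net $Z_0$ and a map $f:Z_0\to\mathbb R^N$ with $d(a,b)=|f(a)-f(b)|_1$. Let $(\theta_a)_{a\in Z_0}$ be a continuous partition of unity subordinate to the balls of radius $\varepsilon$, and set $\tilde f=\sum_a\theta_af(a)$. Since $d$ is uniformly continuous, $\tilde d(z,z')=|\tilde f(z)-\tilde f(z')|_1$ tends uniformly to $d$ as $\varepsilon\to0$. By (2), $C_{\tilde d}$ is the cost of an industry. $\square$

# Appendix

## Proof of Lemma 2

Translating the types, we may assume $\bar w=0$. For a smooth compactly supported $\rho\ge0$ on $\mathbb R^Z$, not necessarily of mass one, put
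$$F_\rho(w)=\int\max_z(w_z-x_z)\,\rho(x)\,dx.$$
This function is smooth.

We treat the sets $B$ with $|B|\ge2$ one at a time, in order of nonincreasing size, and add a term to $\rho$ at each step. Starting from $\rho=0$, we maintain two properties of $R=\Phi-F_\rho$:

- $\partial_BR$ vanishes near $0$ if $B$ has been treated;
- $R$ satisfies the inequality (4) for all other nonempty $B$.

Note that $\nabla R$ is always invariant under translation along $\mathbf 1$.

Let $B$ be the next set, and fix $a\in B$. All the sets $B\cup\{z\}$ with $z\notin B$ have been treated. Hence, near $0$,
$$(-1)^{|B|-1}\partial_BR(w)=f\big((w_b-w_a)_{b\in B\setminus a}\big)$$
for a smooth positive function $f$. Let $\eta$ be a smooth probability density supported in $[-\frac12,\frac12]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. For small $\varepsilon$, define
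$$\sigma(x_B)=\eta(x_a)\,f\big((x_b-x_a)_{b\in B\setminus a}\big)\prod_{b\in B\setminus a}\chi\Big(\frac{x_b-x_a}\varepsilon\Big),\qquad\rho_B(x)=\sigma(x_B)\prod_{z\notin B}\eta(x_z-3).$$

For $w$ near $0$, these workers never choose outside $B$. So $\partial_{B'}F_{\rho_B}=0$ near $0$ whenever $B'\not\subset B$, which covers all the sets already treated. For nonempty $B'\subset B$, we have near $0$
$$(-1)^{|B'|-1}\partial_{B'}F_{\rho_B}(w)=\int_{\mathbb R}\int_{\{x_b>w_b+t,\ b\in B\setminus B'\}}\sigma\big((w_b+t)_{b\in B'},x_{B\setminus B'}\big)\,dx_{B\setminus B'}\,dt.$$
Indeed, for a singleton $B'$ this is the mass of workers choosing that quality, and the other cases follow by differentiating the limits of integration.

For $B'=B$, the right-hand side equals $f((w_b-w_a)_b)$ near $0$. For $B'\subsetneq B$ and $w=0$, it is $O(\varepsilon)$: the integrand is bounded, $t$ ranges over a bounded set, and each $x_b$ lies within $2\varepsilon$ of $t$. Adding $\rho_B$ to $\rho$, with $\varepsilon$ small enough, therefore preserves both properties.

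At the end, $\partial_a\partial_bR=0$ near $0$ for all $a\ne b$. The invariance of $\nabla R$ gives $\partial_a^2R=0$ as well. So $R(w)=R(0)+\sum_am_aw_a$ near $0$, with all $m_a>0$. Adding the densities $m_a\eta(x_a)\prod_{z\ne a}\eta(x_z-3)$ makes $\Phi-F_\rho$ constant near $0$.

Differentiating along $\mathbf 1$ shows that $\rho$ has mass one. Translating $\rho$ along $\mathbf 1$ removes the constant. $\square$

## Proof of Lemma 3

The property holds when a certain matrix, with entries polynomial in the $G_i$, has full rank. So one example is enough, and its operators need not be positive.

Put $n=k-1$, and use the coordinates $x_a=u_a-u_k$, $a\le n$, on $V$. The coordinates of $G(e_a-e_k)$ form the $a$-th column of the matrix
$$M_{ab}=\langle G(e_a-e_k),e_b-e_k\rangle,$$
which is an arbitrary symmetric matrix. The vectors $G(e_a-e_b)$ include the columns of $M$ and their differences.

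Take the following $n$ matrices: $I$, $\mathrm{diag}(1,\dots,n)$, and, for each $a\le n-2$, the matrix $M^{(a)}$ obtained from $I$ by putting $b$ in positions $(a,b)$ and $(b,a)$ for every $b\ne a$. Let a cubic form vanish at all the resulting vectors.

Vanishing at $e_a$, $e_a-e_b$ and $ae_a-be_b$ removes the monomials $x_a^3$ and $x_a^2x_b$. For distinct $b,c\ne a$, the matrix $M^{(a)}$ provides the vector $e_b-e_c+(b-c)e_a$, which then removes $x_ax_bx_c$. Every triple contains an index $a\le n-2$, so the form is zero. $\square$

## Proof of Proposition 3

First let $k=3$. On the plane $\nu(Z)=1$, define
$$\Gamma_0(\nu)=\max\Big\{0,\ \max_a\Big(\nu_a-\frac12\Big),\ \max_a\Big(\frac1{12}-\nu_a\Big)\Big\}.$$
Its zero set is the hexagon $K=\{\frac1{12}\le\nu_a\le\frac12\text{ for all }a\}$, which lies in the interior of $\Delta$. Its creases are the six sides of $K$ and six rays issuing from the vertices, each ray on a line $\nu_a=\frac5{12}$. They divide $\Delta$ into seven convex polygons, on each of which $\Gamma_0$ is affine.

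A function that is affine on each of these closed polygons and zero on $K$ is a multiple of $\Gamma_0$. Indeed, this is true on each outer polygon separately, and agreement along the rays makes the six factors equal.

*$\Gamma_0$ is not a uniform limit on $\Delta$ of costs of single trades.* Every surplus satisfies
$$\sum_{B\subset Z}(-1)^{3-|B|}F(t\mathbf 1_B)\ge0,\qquad t>0.$$
To see this, note that up to a constant, $\max_zy_z$ is the integral of $1-\prod_z\mathbf 1_{\{y_z\le s\}}$ over a large interval of values of $s$, and take a difference in each variable. The inequality passes to uniform limits.

Near $0$, the conjugate of $\Gamma_0$ is the support function of $K$. For small $t$, the sum is then $t\,(1-3\cdot\frac{11}{12}+3\cdot\frac12)<0$, which proves the assertion.

*$\Gamma_0$ is not a uniform limit on $\Delta$ of costs of industries.* For a convex function on a polygon, call *gap* its average over the vertices minus its value at their centroid. Subtracting a supporting affine function at the centroid leaves a nonnegative function, bounded by the gap times the number of vertices.

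Let $\ell(W)$ be the gap on $\Delta$, and let $\Lambda(W)$ be the sum of the gaps on the seven polygons. Both are linear in $W$ and nonnegative on convex functions, and $\Lambda(\Gamma_0)=0<\ell(\Gamma_0)$.

Suppose that costs of industries converge uniformly to $\Gamma_0$. By linearity, we can pick from the $n$-th industry a trade with cost $W_n$ such that $\ell(W_n)>0$ and $\Lambda(W_n)/\ell(W_n)\to0$. Costs of single trades are stable under positive scaling and under adding affine functions. We may therefore assume that $\ell(W_n)=\ell(\Gamma_0)$, that $W_n\ge0$, and that $W_n$ vanishes at the centre of $\Delta$.

The $W_n$ are then uniformly bounded, and within $o(1)$ of an affine function on each polygon. A subsequence converges uniformly to a function affine on each polygon. The limit is nonnegative and vanishes at an interior point of $K$, so it vanishes on $K$. It is therefore a multiple of $\Gamma_0$, and equals $\Gamma_0$ by the normalization of $\ell$. This contradicts the previous assertion.

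*Smoothing.* Every crease of $\Gamma_0$ lies on a line where some $\nu_a$ is constant. Its distributional Hessian is thus a combination of the forms $y_a^2$, with nonnegative measures as coefficients. So a mollification $\Gamma_\varepsilon$ of $\Gamma_0$ has its switching distance in $\mathrm{CUT}$.

For any $k\ge3$, consider
$$\Gamma_\varepsilon(\nu_1,\nu_2,\nu_3+\dots+\nu_k)+\varepsilon|\nu|^2 .$$
By Lemma 1, its switching distance is everywhere interior to $\mathrm{CUT}$. Its restriction to the face spanned by the first three qualities tends uniformly to $\Gamma_0$ as $\varepsilon\to0$. The restriction of the cost of an industry to a face is again such a cost. Hence, for small $\varepsilon$, this function is not the cost of any industry. $\square$
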